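# Sparseness of Kernel Mean Matching—Limit Laws for Analytic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel mean matching (KMM) reweights a training sample to resemble a test sample, and its weights are commonly read as estimates of the density ratio. The dual of the L1-SVM reduces to KMM when one class dominates everywhere, a case excluded from Steinwart's sparseness theorem. We consider Gaussian, inverse multiquadric and similar analytic kernels, bounded densities on a compact subset of $\mathbb R^d$, and samples of comparable size $n$. We prove that all but at most $n^{d/(d+1)+o(1)}$ of the exact KMM weights equal $0$ or the upper bound $B$. If the ratio is at most $B<\infty$, the weights therefore have the limit law of rejection sampling and in general do not converge to the ratio. Suppose moreover that the densities are bounded away from zero on a convex body and that the supremum of the ratio is less than $B$. For sufficiently smooth regression functions and finite $B$ we then obtain a central limit theorem for the KMM estimator, with $B$ in place of the ratio in the efficient variance. For $B=\infty$ the effective sample size is $n^{d/(d+1)+o(1)}$ on a ball and $n^{1/2+o(1)}$ on a cube. On both domains we determine the exponent of the smallest ridge penalty that makes the weights consistent.

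## 1 Introduction

Given training inputs $x_1,\dots,x_n$ drawn from $P$ and test inputs $x_1',\dots,x_m'$ drawn from $Q$, kernel mean matching (cf. [1], [2]) computes weights $w\in\mathbb R^n$ by solving

$$
\begin{array}{ll}
\text{minimize} & \displaystyle\Big\|\frac1n\sum_{i=1}^n w_i\,k(x_i,\cdot)-\frac1m\sum_{j=1}^m k(x_j',\cdot)\Big\|_H^2+\frac\lambda n\sum_{i=1}^n w_i^2\\[3mm]
\text{subject to} & \displaystyle 0\le w_i\le B,\qquad \Big|\frac1n\sum_{i=1}^n w_i-1\Big|\le\varepsilon .
\end{array}\tag{1}
$$

Here $H$ is the reproducing kernel Hilbert space (RKHS) of a kernel $k$, usually a Gaussian RBF, $B\in[1,\infty]$ and $\varepsilon\in[0,\infty]$. KMM itself is the case $\lambda=0$. The ridge term is included for comparison. If $w^*$ solves (1) and the training inputs carry responses $y_i$, the mean response under $Q$ is estimated by

$$\hat\theta:=\frac1n\sum_{i=1}^n w_i^*y_i.\tag{2}$$

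In analogy with support vector machines (SVM's) we call $x_i$ a support vector if $w_i^*>0$, and we call its weight *free* if $0<w_i^*<B$. The respective numbers are denoted by $\#SV(w^*)$ and $\#F(w^*)$.

For a universal kernel, $\lambda=0$ and $\beta:=dQ/dP\le B$, the population version of (1) is solved by $\beta$. This is the usual justification of KMM, and it suggests that almost all weights are free when $0<\beta<B$. For analytic kernels and bounded densities of compact support we prove the opposite: almost no weight is free. The cause is a single extreme test point, which no non-negative weighting of the training inputs can imitate. From this we derive the limit law of the weights and, on regular problems, the asymptotic behaviour of (2). We also obtain the number of support vectors of the L1-SVM when one class dominates everywhere.

Section 2 fixes the assumptions and reviews earlier work. Section 3 states and discusses the results, and Section 4 contains the proofs.

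## 2 Notations and known results

Throughout, $X\subset\mathbb R^d$ is compact, $d$ is fixed, and $P$ and $Q$ have bounded Lebesgue densities on $X$. The two samples are i.i.d. and independent of each other, with empirical measures $P_n$ and $Q_m$. Limits refer to $n\to\infty$ with $m=m_n$. The parameters $B$ and $\varepsilon$ are not tied to the sample in any particular way, except that $B$ is fixed in limit statements. Positive constants $c,C$ may change from line to line and never depend on $n$ or $m$.

We assume that $k(x,x')=\int e^{i\langle\omega,x-x'\rangle}S(\omega)\,d\omega$ with an even function $S$ satisfying

$$S(\omega)\ge c\,e^{-|\omega|^2/(4a)}\qquad\text{and}\qquad\int e^{2\rho|\omega|}S(\omega)\,d\omega<\infty\tag{3}$$

for some $a,\rho>0$. The second condition makes $k$ analytic. Both hold for Gaussian RBF kernels and for the inverse multiquadrics $(1+\sigma^2|x-x'|^2)^{-r}$, $r>0$. Since $k$ is strictly positive definite, (1) almost surely has a unique solution.

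Some results need more. We call the problem *regular* if

- $X$ is convex with non-empty interior, and both densities are bounded away from zero on $X$;
- $\sup\beta<B$ and $n/m\to\tau\in(0,\infty)$.

For a regular problem we put $\kappa:=d+1$ if $X$ is a ball and $\kappa:=2d$ otherwise.

Steinwart [3] showed that the fraction of support vectors of the Gaussian L1-SVM tends to twice the Bayes risk for noisy problems with a density, provided that the regularization parameter decays slowly enough. His proof uses that the population solution is a non-constant analytic function, whose level sets are null sets. It therefore requires the problem to be *non-trivial*, meaning that no constant is optimal. In (1) the corresponding population function vanishes identically, so this argument gives no information. The SVM dual was interpreted as a balancing problem in [4].

For KMM, [1] and [2] bound the value of (1). Yu and Szepesvári [5] proved that (2) converges at rate $n^{-1/2}$ if the regression function lies in $H$. For the Gaussian kernel and regression functions of finite smoothness their rate is only logarithmic. Estimators with an additional regression step are studied in [6]. Penalized balancing weights can be efficient (cf. [7], [8]), but these results do not cover $\lambda=0$. Experiments in [9] show the weights becoming more concentrated as $B$ grows. We are not aware of an earlier limit law for the weights or for (2) in the case $\lambda=0$.

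Several of our tools have precedents. Zeros of an analytic optimality function are counted in [10] to bound the support of a one-dimensional mixture estimator. Lemma 4.2 uses a standard form of propagation of smallness (cf. [11]), which also underlies bang-bang theorems in control theory (cf. [12]). The cap estimate in Lemma 4.1 is familiar from random polytopes (cf. [13]). Positive quadratures with random nodes, of which Lemma 4.3 is a two-sample version, are constructed in [14] and [15].

## 3 New bounds

Our main result needs no relation between $P$ and $Q$ and no regularity of their supports.

**Theorem 3.1** *There is a constant $C$, depending only on $k$, $X$ and the bounds on the densities, with the following property. Let $N:=n+m\ge3$. With probability at least $1-C/\log N$ we have*

$$\#F(w^*)\le C\,m^{d/(d+1)}(\log N)^{4d}$$

*simultaneously for all $B$, all $\varepsilon$ and all $0\le\lambda\le\exp\big(-Cm^{1/(d+1)}\log^4N\big)$. If $X$ is a cube and the density of $Q$ is bounded away from zero, then $d+1$ can be replaced by $2d$ in both exponents.*

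For finite $B$ this determines the limit law of the weights.

**Corollary 3.2** *Let $1<B<\infty$ and $Q=\beta P$ with $\beta\le B$. Assume $m\to\infty$ and $m=O(n)$, and let $\lambda$ be zero or, more generally, in the range of Theorem 3.1. Then for every bounded measurable $\varphi:X\times[0,B]\to\mathbb R$ we have*

$$\frac1n\sum_{i=1}^n\varphi(x_i,w_i^*)\to\int\Big[\frac{\beta(x)}B\,\varphi(x,B)+\Big(1-\frac{\beta(x)}B\Big)\varphi(x,0)\Big]\,dP(x)$$

*in probability. In particular,*

$$\frac{\#SV(w^*)}n\to\frac1B\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\big(w_i^*-\beta(x_i)\big)^2\to\int\beta\,(B-\beta)\,dP.\tag{4}$$

**Remark 3.3** This is the limit law of rejection sampling, which keeps $x_i$ with probability $\beta(x_i)/B$ and gives it weight $B$. The second limit in (4) vanishes only if $\beta\in\{0,B\}$ almost surely. Since $w_i^2\le Bw_i$, it is also the largest limit possible for weights in $[0,B]$ whose weighted empirical measure converges weakly to $Q$. Among all such weightings, KMM is asymptotically as far from the density ratio as one can be.

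**Example 3.4** Let $P=Q$, so that no correction is needed, and let $B=1000$ as in [1]. Then KMM asymptotically keeps one training input in a thousand.

For $B=\infty$ every non-zero weight is free. The next theorem shows that the exponents of Theorem 3.1 are then sharp. It also determines the effective sample size $n_{\rm eff}:=(\sum_iw_i^*)^2/\sum_i(w_i^*)^2$.

**Theorem 3.5** *Consider a regular problem on a ball or a cube with $B=\infty$ and $\lambda=0$. Then, with probability tending to 1,*

$$c\,n^{d/\kappa}(\log n)^{-2d}\le n_{\rm eff}\le\#SV(w^*)\le C\,n^{d/\kappa}(\log n)^{4d}.$$

On a cube, KMM without an upper bound thus uses about $\sqrt n$ samples, whatever the dimension. A ridge term removes the sparseness, and a very small one suffices.

**Theorem 3.6** *Consider a regular problem, let $\lambda=\lambda_n\to0$, and write $D_n:=\frac1n\sum_i(w_i^*-\beta(x_i))^2$.*

*(i) If $\lambda_n>0$ and $\log(1/\lambda_n)=o(n^{1/\kappa}/\log n)$, then $D_n\to0$ in probability.*

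*(ii) If $X$ is a ball or a cube, $B<\infty$ and $\lambda_n\le\exp(-n^{1/\kappa}\log^5n)$, then $D_n\to\int\beta(B-\beta)\,dP>0$ in probability.*

**Remark 3.7** All our results concern the exact solution of (1). Theorem 3.6 shows that this matters. For large $n$ the objective is very flat, and a solver that stops at a fixed accuracy may return quite different weights.

We now turn to the estimator (2). Let the pairs $(x_i,y_i)$ be i.i.d. and independent of the test inputs, with $f(x):=\mathbb E(y|x)$ and $\sigma^2(x):=\operatorname{Var}(y|x)$. Assume that $\mathbb E(|y-f(x)|^3\,|\,x)$ is bounded and that $f$ extends to a function in the Hölder class $C^s(\mathbb R^d)$, $s>0$. The quantity to be estimated is $\theta:=\int f\,dQ$.

**Theorem 3.8** *For a regular problem the following statements hold.*

*(i) Let $B<\infty$ and $\lambda=0$. Then $\hat\theta-\theta=O_P\big(n^{-1/2}+n^{-s/\kappa}(\log n)^{2s}\big)$. If $s>\kappa/2$, then*

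$$\sqrt n\,(\hat\theta-\theta)\to\mathcal N\Big(0,\;B\int\sigma^2\,dQ+\tau\operatorname{Var}_Qf\Big)\quad\text{in distribution.}$$

*(ii) Let $B<\infty$ and $\lambda=\exp(-n^\alpha)$ with $1/(2s)<\alpha<1/\kappa$. Then*

$$\sqrt n\,(\hat\theta-\theta)\to\mathcal N\Big(0,\;\int\beta\sigma^2\,dQ+\tau\operatorname{Var}_Qf\Big)\quad\text{in distribution.}$$

*(iii) Let $X$ be a ball or a cube, $B=\infty$, $\lambda=0$, $s\ge d/2$ and $\inf\sigma^2>0$. Then, with probability tending to 1, the mean squared error of $\hat\theta$ given all inputs lies between $n^{-d/\kappa}(\log n)^{-C}$ and $n^{-d/\kappa}(\log n)^{C}$.*

**Remark 3.9** On regular problems, part (i) replaces the logarithmic rate of [5] by a polynomial rate, and by $n^{-1/2}$ once $s>\kappa/2$. The variance in (ii) is the semiparametric efficiency bound (cf. [16]). Thus KMM pays for its sparseness by having $B$ in place of $\beta$ in the variance. In Example 3.4, on a regular problem, the contribution of the noise is multiplied by 1000.

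Finally, consider labelled samples $(x_i,y_i)\in X\times\{-1,1\}$ and the L1-SVM

$$\min_{h\in H,\;b\in\mathbb R}\ \mu_n\|h\|_H^2+\frac1n\sum_{i=1}^n\max\{0,1-y_i(h(x_i)+b)\}.$$

If one class dominates everywhere, a constant is optimal and the upper bound of [3] does not apply.

**Corollary 3.10** *Assume that the inputs have a bounded density, that the label $1$ has positive probability, and that its conditional probability is at most $1/2-\delta$ everywhere for some $\delta>0$. Let $n\mu_n^2\to\infty$, and let $n_+$ be the number of positive samples. Then, with probability tending to 1, the number of support vectors satisfies*

$$2n_+\le\#SV\le2n_++C\,n^{d/(d+1)}(\log n)^{4d}.$$

*In particular, $\#SV/n$ tends to twice the Bayes risk.*

**Remark 3.11** We have not optimized the logarithmic factors. For finite $B$ we do not prove a matching lower bound on $\#F(w^*)$, and we do not treat singular distributions or unbounded supports.

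## 4 Proofs

Fix a cube $K=[-R,R]^d\supset X$ with $R\ge1$ and diameter $\Delta$. Let $\|\cdot\|_K$ be the supremum norm on $K$, and let $\Pi_M$ be the space of polynomials of total degree at most $M$. We write $\nu(h)$ or $\nu h$ for $\int h\,d\nu$. For $w\in\mathbb R^n$ put

$$\nu_w:=\frac1n\sum_{i=1}^nw_i\delta_{x_i}-Q_m,\qquad g_w:=\int k(x,\cdot)\,d\nu_w(x).$$

Then $\nu_w(h)=\langle g_w,h\rangle_H$ for $h\in H$, and the first term in (1) is $\|g_w\|_H^2$. We abbreviate $\nu^*:=\nu_{w^*}$ and $g^*:=g_{w^*}$.

We need three consequences of (3). Every $g\in H$ has the form $g(x)=\int e^{i\langle\omega,x\rangle}u(\omega)S(\omega)\,d\omega$ with $\|g\|_H^2=\int|u|^2S$. By the Cauchy-Schwarz inequality there is an $A\ge1$ such that $g$ extends holomorphically to $\{|\operatorname{Im}z|<\rho\}$, is bounded there by $A\|g\|_H$, and satisfies

$$|\partial_v^jg(x)|\le A\,j!\,\rho^{-j}\|g\|_H\qquad(x\in\mathbb R^d,\ |v|=1,\ j\ge1).\tag{5}$$

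The coefficients of the tensor Chebyshev expansion of $g$ on $K$ therefore decay geometrically, which gives

$$\inf_{p\in\Pi_M}\|g-p\|_K\le Ce^{-cM}\|g\|_H.\tag{6}$$

Finally, put $\psi(x):=e^{-a|x|^2}$. By (3), the RKHS of $e^{-a|x-x'|^2}$ embeds continuously into $H$. The functions $((2a)^{|\alpha|}/\alpha!)^{1/2}x^\alpha\psi(x)$ form an orthonormal basis of this RKHS (cf. [17]). Since the coefficients of $p\in\Pi_M$ are bounded by $C^M\|p\|_K$, we obtain

$$\|\psi p\|_H\le e^{CM\log(M+1)}\|p\|_K\qquad(p\in\Pi_M,\ M\ge1).\tag{7}$$

The first lemma shows that the two samples cannot be matched too well. In this lemma and in the proof of Theorem 3.1 we write $\kappa_0:=2d$ in the cube case of that theorem and $\kappa_0:=d+1$ otherwise. We may assume that $N$ is large.

**Lemma 4.1** *With probability at least $1-C/\log N$, all $w\in[0,\infty)^n$ satisfy*

$$\|g_w\|_H\ge\exp\big(-Cm^{1/\kappa_0}\log^3N\big).$$

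***Proof:*** Let $\gamma:=m^{-2/\kappa_0}(\log N)^{-2}$. We first show that, with probability at least $1-C/\log N$, there are a test input $z$ and a unit vector $v$ such that

$$\langle v,x_j'\rangle\le\langle v,z\rangle-\gamma\qquad\text{for all other test inputs }x_j'.\tag{8}$$

This is trivial for $m=1$, so let $m\ge2$.

In the general case let $z$ be the test input of largest norm and $v:=z/|z|$. If (8) fails, another test input lies in the cap $\{x:|x|\le|z|,\ \langle v,x\rangle>|z|-\gamma\}$, whose volume is at most $C\gamma^{(d+1)/2}$. Let $F$ be the continuous distribution function of $|x_1'|$. Summing over the two indices involved bounds the probability of failure by

$$m(m-1)\,C\gamma^{(d+1)/2}\,\mathbb E\,F(|x_1'|)^{m-2}=Cm\gamma^{(d+1)/2}\le C/\log N.$$

In the cube case let $x_0$ be a vertex of $X$, let $v$ be the outer diagonal direction at $x_0$, and put $\zeta_j:=\langle v,x_0-x_j'\rangle$. These variables have a density bounded by $Ct^{d-1}$ and a distribution function bounded below by $\min\{1,ct^d\}$. For $t_0:=C(\log N/m)^{1/d}$ their minimum exceeds $t_0$ with probability at most $1/N$. By the same summation as before, the probability that the minimum is at most $t_0$ and another $\zeta_j$ lies within $\gamma$ of it is at most $Cm\gamma(t_0+\gamma)^{d-1}\le C/\log N$. This proves (8).

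By a union bound, with probability at least $1-C/N$ all training inputs have distance at least $r:=N^{-3}$ from all test inputs. Assume that this event and (8) hold.

Let $\ell$ be the increasing affine map from $[\langle v,z\rangle-\gamma-\Delta,\langle v,z\rangle-\gamma]$ onto $[-1,1]$. With the Chebyshev polynomial $T_M$ put

$$q(x):=\frac{T_M(\ell(\langle v,x\rangle))}{T_M(1+2\gamma/\Delta)}.$$

Then $q(z)=1$ and $\|q\|_K\le C^M$. Since $T_M(1+2\gamma/\Delta)\ge\frac12e^{cM\sqrt\gamma}$, the choice $M:=\lceil C\gamma^{-1/2}\log N\rceil$ gives $|q|\le N^{-4}$ at all other test inputs. The function

$$h(x):=\psi(x)\,\big(|x-z|^2-r^2\big)\,q(x)^2$$

is non-negative at every training input. Hence every $w\ge0$ satisfies

$$\nu_w(h)\ge-Q_mh\ge\frac{c\,r^2}m-\Delta^2N^{-8}\ge cN^{-7}.$$

We have $M\le Cm^{1/\kappa_0}\log^2N$, so (7) gives $\|h\|_H\le\exp(Cm^{1/\kappa_0}\log^3N)$. The assertion follows from $\nu_w(h)\le\|g_w\|_H\|h\|_H$. ∎

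The second lemma is a quantitative form of the fact that a non-zero analytic function vanishes only on a null set. It holds uniformly over functions that may depend on the sample.

**Lemma 4.2** *There are constants $C_0,C_1$ such that for all $L\ge1$ and $N\ge\max\{n,3\}$ the following holds with probability at least $1-2/N$. Whenever $\|g\|_H=1$, $b\in\mathbb R$ and $\|g+b\|_K\ge e^{-L}$, we have*

$$\big|\{i\le n:|g(x_i)+b|\le N^{-C_0L}\}\big|\le C_1(L\log N)^d.$$

***Proof:*** Choose $x_0\in K$ with $|g(x_0)+b|\ge e^{-L}$. For a unit vector $v$ put $\phi(t):=g(x_0+tv)+b$. Let $I$ be an interval of length $\ell:=\rho/e$, and let $E\subset I$ be compact with measure at least $\delta\ell$, where $\delta\le1/2$.

For every $j\ge1$ we can pick $t_1<\dots<t_j$ in $E$ with $t_i-t_{i'}\ge(i-i')\delta\ell/j$ for $i>i'$. On $I$, the absolute values of the Lagrange basis polynomials for these nodes sum to at most

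$$\Big(\frac j\delta\Big)^{j-1}\sum_{i=1}^j\frac1{(i-1)!\,(j-i)!}\le\Big(\frac{2e}\delta\Big)^j.$$

By (5) the interpolation error is at most $A(\ell/\rho)^j$. Thus

$$\sup_I|\phi|\le(2e/\delta)^j\sup_E|\phi|+Ae^{-j}.$$

Taking $j:=\lceil L'+\log(2A)\rceil$ we find, for every $L'\ge1$,

$$\sup_I|\phi|\ge e^{-L'}\quad\Longrightarrow\quad\sup_E|\phi|\ge\delta^{CL'}.\tag{9}$$

Cover $[0,\Delta]$ by a bounded number of intervals of length $\ell$, the first starting at $0$ and each overlapping the next by half. Applying (9) successively with $\delta=1/2$ shows that $\sup|\phi|\ge e^{-CL}$ on each of them. Another application of (9) shows that, for a larger $C$, the set $\{|\phi|\le\delta^{CL}\}$ has measure less than $\delta\ell$ in each interval. Polar coordinates around $x_0$ now give

$$P\big(\{x\in K:|g(x)+b|\le\delta^{CL}\}\big)\le C\delta.$$

We choose $\delta:=cN^{-2}$. For a suitable $C_0$ and $t:=N^{-C_0L}$ we obtain $P(|g+b|\le3t)\le1/(2N^2)$.

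By (6) there is a $p\in\Pi_M$ with $M:=\lceil CL\log N\rceil$ and $\|g+b-p\|_K\le t$. Within $K$ we then have

$$\{|g+b|\le t\}\subset\{|p|\le2t\}\subset\{|g+b|\le3t\}.$$

Let $\mathcal C$ be the class of all sets $K\cap\{|p|\le2t\}$, $p\in\Pi_M$, whose probability is at most $1/(2N^2)$. Put $D:=\dim\Pi_M\le C(L\log N)^d$. It remains to show that, with probability at least $1-2/N$, no member of $\mathcal C$ contains $4D+1$ training inputs.

We use the double sample argument (cf. [18]). Draw $N^2$ further inputs from $P$. A given member of $\mathcal C$ misses all of them with probability at least $1/2$. On the $n+N^2$ points, the trace of a member of $\mathcal C$ is determined by the position of $p$ relative to $2(n+N^2)$ half-spaces of $\Pi_M$. Hence there are at most $(4N^2+1)^D\le N^{4D}$ traces. Under a random permutation of the points, a fixed trace with at least $4D+1$ elements falls entirely into the first $n$ positions with probability at most $N^{-4D-1}$. The probability in question is therefore at most $2N^{4D}N^{-4D-1}=2/N$. ∎

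***Proof of Theorem 3.1:*** The weights $w\equiv1$ are feasible, so $\|g^*\|_H\le C$ for $\lambda\le1$. Testing $\nu^*$ with $\psi$, which is bounded below on $K$, gives

$$\frac1n\sum_{i=1}^nw_i^*\le C,\qquad|\nu^*|(X)\le C.\tag{10}$$

The constraints in (1) are linear. By the Karush-Kuhn-Tucker conditions there is thus a multiplier $b$ for the sum constraint such that $b\,\nu^*(X)\ge0$ and

$$g^*(x_i)+b+\lambda w_i^*\ \begin{cases}\ge0&\text{if }w_i^*=0,\\=0&\text{if }0<w_i^*<B,\\\le0&\text{if }w_i^*=B.\end{cases}\tag{11}$$

Consequently,

$$\|g^*\|_H^2=\nu^*(g^*)\le\nu^*(g^*+b)\le C\|g^*+b\|_K.$$

On the event of Lemma 4.1 we therefore have

$$\|g^*\|_H\ge e^{-L}\qquad\text{and}\qquad\|g^*+b\|_K\ge e^{-L}\|g^*\|_H$$

for the deterministic value $L:=Cm^{1/\kappa_0}\log^3N$.

If $w_i^*$ is free, then (10) and (11) give $|g^*(x_i)+b|\le C\lambda n$. This is at most $N^{-C_0L}\|g^*\|_H$ whenever $\lambda\le\exp(-Cm^{1/\kappa_0}\log^4N)$ with $C$ large enough. Applying Lemma 4.2 to $(g^*+b)/\|g^*\|_H$ yields $\#F(w^*)\le C_1(L\log N)^d$. The events of the two lemmas do not depend on $B$, $\varepsilon$ or $\lambda$. ∎

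***Proof of Corollary 3.2:*** Put $\bar\beta:=P_n\beta=1+O_P(n^{-1/2})$. Define

$$w_i:=\frac{\beta(x_i)}{\bar\beta}\quad\text{if }\bar\beta\ge1,\qquad w_i:=\beta(x_i)+\frac{(1-\bar\beta)(B-\beta(x_i))}{B-\bar\beta}\quad\text{otherwise.}$$

These weights lie in $[0,B]$, have mean 1, and differ from $\beta(x_i)$ by $O_P(n^{-1/2})$ uniformly in $i$. Comparing $w^*$ with $w$ and computing the variances of the empirical means in $H$ gives

$$\|g^*\|_H^2\le O_P(n^{-1}+m^{-1})+\lambda B^2\to0.\tag{12}$$

The functions $\psi p$ are dense in $C(X)$. By (10), convergence of $\|g^*\|_H$ to zero therefore implies

$$\frac1n\sum_{i=1}^nw_i^*h(x_i)\to Qh\quad\text{in probability}\tag{13}$$

for all $h\in C(X)$. Since $w_i^*\le B$, approximation in $L_1(P)$ extends (13) to all bounded measurable $h$.

By Theorem 3.1, with probability tending to 1, all but $o(n)$ indices satisfy

$$\varphi(x_i,w_i^*)=\varphi(x_i,0)+w_i^*\,\frac{\varphi(x_i,B)-\varphi(x_i,0)}B.$$

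The law of large numbers and (13) now give the first assertion. For (4) take $\varphi(x,w)=\mathbf 1_{\{w>0\}}$ and $\varphi(x,w)=(w-\beta(x))^2$. ∎

For regular problems we also need a converse to Lemma 4.1. It rests on the Nikolskii inequality (cf. [19])

$$\sup_Xp^2\le CM^\kappa\,P(p^2)\qquad(p\in\Pi_M,\ M\ge1).\tag{14}$$

We recall why it holds. The uniform distribution on a ball is the projection of the uniform distribution on the sphere $S^{d+1}$. The polynomials of degree at most $M$ on this sphere form a rotation invariant space of dimension $O(M^{d+1})$, which gives (14) for balls. For a cube it follows from the tensor Legendre basis. In a general convex body, every point lies in an inscribed parallelepiped whose volume is bounded below, so the case of the cube applies.

**Lemma 4.3** *Consider a regular problem and let $M:=\lfloor(n/\log^2n)^{1/\kappa}\rfloor$. For every $\delta>0$ the following hold with probability tending to 1:*

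*(i) $|Q_mp-Qp|\le\delta\,P|p|$ for all $p\in\Pi_M$.*

*(ii) There is a $w^\circ$ with $|w_i^\circ-\beta(x_i)|\le\delta$ for all $i$ and $\nu_{w^\circ}(p)=0$ for all $p\in\Pi_M$.*

***Proof:*** Let $\mathcal K$ be the reproducing kernel of $\Pi_M$ in $L_2(P)$. By (14), both $|\mathcal K(x,x')|$ and $\int\mathcal K(x,x')^2\,dP(x)$ are bounded on $X$ by $\Lambda:=Cn/\log^2n$. With independent random signs $\epsilon_i$ put

$$q(x):=\frac1n\sum_{i=1}^n\epsilon_i\mathcal K(x_i,x),\qquad r:=\lceil\log n\rceil.$$

Bernstein's inequality gives, for every $x\in X$,

$$\big(\mathbb E\,q(x)^{2r}\big)^{1/(2r)}\le C\big(\sqrt{r\Lambda/n}+r\Lambda/n\big)\le C(\log n)^{-1/2}.$$

Applying (14) to $q^r\in\Pi_{rM}$ and using $(C(rM)^\kappa)^{1/(2r)}\le C$, we obtain $\mathbb E\sup_X|q|\le C(\log n)^{-1/2}$.

Let $\mathcal B:=\{p\in\Pi_M:P|p|\le1\}$. Since $\frac1n\sum_i\epsilon_ip(x_i)=P(qp)$, the Rademacher average of $\mathcal B$ is at most $\mathbb E\sup_X|q|$ and hence tends to zero. The same argument applies to the test sample, because $Q\le CP$ and $m\ge cn$. By symmetrization and the contraction principle (cf. [20]),

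$$\eta_n:=\sup_{p\in\mathcal B}\max\big\{|(Q_m-Q)p|,\ |(P_n-P)(\beta p)|,\ \big|(P_n-P)|p|\big|\big\}\to0$$

in probability. This proves (i).

If $\eta_n\le\min\{\delta/4,1/2\}$, then $Qp=P(\beta p)$ gives

$$Q_mp\le P_n(\beta p)+2\eta_nP|p|\le P_n(\beta p)+\delta P_n|p|\qquad(p\in\Pi_M).$$

The right-hand side is the support function of the compact convex set of functionals $p\mapsto\frac1n\sum_iw_ip(x_i)$ with $|w_i-\beta(x_i)|\le\delta$. By the separation theorem, the functional $p\mapsto Q_mp$ belongs to this set. This proves (ii). ∎

For small $\delta$ the weights $w^\circ$ are feasible, since they lie in $[0,B]$ and have mean 1. By (6) they satisfy $\|g_{w^\circ}\|_H\le Ce^{-cM}$. With probability tending to 1 we thus have

$$\|g^*\|_H^2+\frac\lambda n\sum_{i=1}^n(w_i^*)^2\le Ce^{-cM}+\lambda\,P_n(\beta+\delta)^2.\tag{15}$$

If $\lambda\to0$, this gives $\|g^*\|_H\le e^{-U}$ for $U:=c\min\{M,\log(1/\lambda)\}$. In particular, (13) holds for all $h\in C(X)$. Put $J:=\lfloor cU/\log U\rfloor$ with $c$ small. Then $J\le M$, and (7) yields

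$$|\nu^*(\psi p)|\le e^{-U/2}\|p\|_K\qquad(p\in\Pi_J).\tag{16}$$

For $\lambda=0$ we have $J\ge c\,n^{1/\kappa}/\log^2n$, because $\kappa\ge2$.

***Proof of Theorem 3.5:*** The upper bound is Theorem 3.1, and $n_{\rm eff}\le\#SV(w^*)$ follows from the Cauchy-Schwarz inequality.

For the lower bound let $l:=\lfloor J/(4d)\rfloor$ and

$$\phi(t):=\frac{\sin((2l+1)\arcsin t)}{(2l+1)\,t}.$$

This is a polynomial of degree $2l$ with $\phi(0)=1$ and $|\phi(t)|\le\min\{1,1/(l|t|)\}$ on $[-1,1]$. Fix $i$, and let $p(x)$ be the product of the values of $\phi$ at the $d$ coordinates of $(x-x_i)/(2R)$. Then

$$p^2\in\Pi_J,\qquad p(x_i)=1,\qquad\|p\|_K\le1,\qquad\int_Kp^2\,dx\le Cl^{-d}.$$

All weights are non-negative, so (16) and Lemma 4.3(i) give

$$\frac{w_i^*}n\,\psi(x_i)\le\nu^*(\psi p^2)+Q_m(p^2)\le e^{-U/2}+Cl^{-d}\le CJ^{-d}.$$

This holds for all $i$ simultaneously. By (13) we have $\frac1n\sum_iw_i^*\to1$. Hence $n_{\rm eff}\ge\sum_iw_i^*/\max_iw_i^*\ge cJ^d$. ∎

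***Proof of Theorem 3.6:*** In case (i) we have $\log(1/\lambda_n)=o(M)$. Divide (15) by $\lambda_n$. Since $\delta$ is arbitrary, we obtain

$$\frac1n\sum_{i=1}^n(w_i^*)^2\le P\beta^2+o_P(1).$$

This bound, the Cauchy-Schwarz inequality and approximation in $L_2(P)$ extend (13) to $h=\beta$. Thus $\frac1n\sum_iw_i^*\beta(x_i)\to P\beta^2$. Expanding the square in $D_n$ gives $D_n\le o_P(1)$.

In case (ii), $\lambda_n$ eventually lies in the range of Theorem 3.1, and Corollary 3.2 applies. ∎

***Proof of Theorem 3.8:*** With $\xi_i:=y_i-f(x_i)$ we have

$$\hat\theta-\theta=\nu^*(f)+(Q_m-Q)f+\frac1n\sum_{i=1}^nw_i^*\xi_i.\tag{17}$$

By Jackson's theorem there is a $p\in\Pi_J$ with $\|f/\psi-p\|_K\le CJ^{-s}$. Hence (10) and (16) give, with probability tending to 1,

$$|\nu^*(f)|\le CJ^{-s}.\tag{18}$$

This is $O(n^{-s/\kappa}(\log n)^{2s})$ for $\lambda=0$, and $O(n^{-\alpha s}(\log n)^s)$ in case (ii).

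The weights depend only on the inputs. Given all inputs, the last term of (17) is therefore a sum of independent centred variables with total variance $v_n/n$, where

$$v_n:=\frac1n\sum_{i=1}^n(w_i^*)^2\sigma^2(x_i).$$

For $B<\infty$ the sequence $v_n$ is bounded, which proves the rate in (i). Moreover, $v_n\to B\int\sigma^2dQ$ in case (i) by Corollary 3.2, and $v_n\to\int\beta\sigma^2dQ$ in case (ii) by Theorem 3.6(i).

Since the weights and the conditional third moments are bounded, the conditional characteristic function of $n^{-1/2}\sum_iw_i^*\xi_i$ at $t$ is $e^{-t^2v_n/2}+o(1)$. The variable $\sqrt n\,(Q_m-Q)f$ is a function of the inputs and tends in distribution to $\mathcal N(0,\tau\operatorname{Var}_Qf)$. Under the stated conditions on $s$ and $\alpha$, the bound (18) is $o(n^{-1/2})$. This proves both central limit theorems.

In case (iii), the conditional mean squared error equals

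$$\big(\nu^*(f)+(Q_m-Q)f\big)^2+\frac{v_n}n.$$

Since $\frac1n\sum_iw_i^*\to1$, the second term lies between $c/n_{\rm eff}$ and $C/n_{\rm eff}$ with probability tending to 1. By (18) and $s\ge d/2$, the first term is at most $n^{-d/\kappa}(\log n)^C$ with probability tending to 1. The assertion follows from Theorem 3.5. ∎

***Proof of Corollary 3.10:*** Condition on the labels and put $n_-:=n-n_+$. Consider (1) with the negative inputs as training sample, the positive inputs as test sample, $B:=n_-/n_+$ and $\varepsilon=\lambda=0$. Both class-conditional densities are bounded. With probability tending to 1, their ratio is at most $B$, and $B$ is bounded and bounded away from 1. Hence (12) gives $\|g^*\|_H=O_P(n^{-1/2})=o_P(\mu_n)$.

Define dual variables of the SVM by $\alpha_i:=1/n$ for positive samples and $\alpha_i:=w_i^*/(nB)$ for negative samples. Then $0\le\alpha_i\le1/n$ and $\sum_iy_i\alpha_i=0$. With $t:=n_+/(2n\mu_n)$ the associated function is

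$$h:=\frac1{2\mu_n}\sum_{i=1}^ny_i\alpha_ik(x_i,\cdot)=-t\,g^*.$$

Let $b$ be the multiplier in (11), and use the offset $-1-tb$. The decision function is then $-1-t(g^*+b)$, and (11) is exactly the optimality condition of the SVM at the negative samples.

Some weight is smaller than $B$, so (11) gives $-b\le\|g^*\|_K$. The decision function is thus at most $-1+2t\|g^*\|_K=-1+o_P(1)$ on $X$. With probability tending to 1, the optimality condition therefore also holds at the positive samples, and $\alpha$ is the almost surely unique dual solution.

All $n_+$ positive samples are support vectors. The coefficients of the negative samples sum to $n_+/n$. Hence at least $n_+$ of them are non-zero and at most $n_+$ of them equal $1/n$. This gives

$$2n_+\le\#SV\le2n_++\#F(w^*),$$

and Theorem 3.1 yields the bound. Finally, $n_+/n$ tends to the probability of the label $1$, which is the Bayes risk. ∎

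## References

[1] J. Huang, A.J. Smola, A. Gretton, K.M. Borgwardt, and B. Schölkopf. Correcting sample selection bias by unlabeled data. In *Advances in Neural Information Processing Systems 19*, 2007.

[2] A. Gretton, A.J. Smola, J. Huang, M. Schmittfull, K.M. Borgwardt, and B. Schölkopf. Covariate shift by kernel mean matching. In *Dataset Shift in Machine Learning*. MIT Press, 2009.

[3] I. Steinwart. Sparseness of support vector machines—some asymptotically sharp bounds. In *Advances in Neural Information Processing Systems 16*, 2003.

[4] A. Tarr and K. Imai. Estimating average treatment effects with support vector machines. arXiv:2102.11926, 2021.

[5] Y. Yu and C. Szepesvári. Analysis of kernel mean matching under covariate shift. In *Proceedings of the 29th International Conference on Machine Learning*, 2012.

[6] F. Li, H. Lam, and S. Prusty. Robust importance weighting for covariate shift. In *Proceedings of the 23rd International Conference on Artificial Intelligence and Statistics*, 2020.

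[7] R.K.W. Wong and K.C.G. Chan. Kernel-based covariate functional balancing for observational studies. *Biometrika*, 105:199–213, 2018.

[8] D.A. Hirshberg, A. Maleki, and J.R. Zubizarreta. Minimax linear estimation of the retargeted mean. arXiv:1901.10296, 2019.

[9] A. Zaytsev, D. Koldasbayeva, and E. Serov. Reliable risk estimation with kernel mean matching under dependent sampling. arXiv:2610.18292, 2026.

[10] Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

[11] S. Vessella. A continuous dependence result in the analytic continuation problem. *Forum Mathematicum*, 11:695–703, 1999.

[12] J. Apraiz, L. Escauriaza, G. Wang, and C. Zhang. Observability inequalities and measurable sets. *Journal of the European Mathematical Society*, 16:2433–2475, 2014.

[13] I. Bárány and D.G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.

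[14] G. Migliorati and F. Nobile. Stable high-order randomized cubature formulae in arbitrary dimension. *Journal of Approximation Theory*, 275, 2022.

[15] S. Hayakawa, H. Oberhauser, and T. Lyons. Positively weighted kernel quadrature via subsampling. In *Advances in Neural Information Processing Systems 35*, 2022.

[16] X. Chen, H. Hong, and A. Tarozzi. Semiparametric efficiency in GMM models with auxiliary data. *Annals of Statistics*, 36:808–843, 2008.

[17] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52:4635–4643, 2006.

[18] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[19] Z. Ditzian and A. Prymak. On Nikol'skii inequalities for domains in $\mathbb R^d$. *Constructive Approximation*, 44:23–51, 2016.

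[20] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
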